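# Flat Loss, Dying Units: Short Proofs of Grokking in Modular Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much must one know about an optimizer to prove that a network generalizes while its cross-entropy is flat? Kumar and Sankaranarayanan proved two theorems of this kind for one-hidden-layer ReLU networks on modular addition, one for a quadratic-residue split and one for a random split. Each rests on a long analysis of the polar factor of the gradient. We obtain both from one short induction, by choosing different initializations. At every update, a block of disposable units takes up almost the whole step and dies. In effect, training only deletes columns of the hidden table on a fixed schedule, and the remaining work is two short estimates for ridge regression on rectangle indicators. The argument allows arbitrary positive learning rates and any decay factor in $(0,1]$.

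## 1 Introduction

A network trained on modular addition can fit its data well before it generalizes [2], and its internal structure can change while the training loss barely moves [3]. Kumar and Sankaranarayanan [1] made a version of this rigorous for the cross-entropy (CE) loss. Their two main theorems give open sets of initializations from which three things happen on one window: the CE stays at a positive level, the features become more aligned with the task, and held-out accuracy rises from zero.

In both of their constructions, the optimizer acts on the useful units. Their proofs must therefore determine the orthogonalized gradient accurately and carry its errors through every later estimate. The conclusions, however, concern only the loss, the predictions and the hidden table. This suggests a question.

> *Can the step be sent elsewhere, so that the useful units are known exactly and never need to be tracked?*

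It can. Suppose some units have much larger gradients than all the others, and these gradients span the training inputs. Then the polar step goes almost entirely to those units. If they are barely active on the training pairs that drive them, and slightly harmful there, the step switches them off for good. A second block can absorb the next step, and so on.

**Our Contributions.**

- **One statement about the dynamics (Proposition A.1).** From an open ball of initializations, training removes chosen columns of the hidden table at chosen times. Up to decay and an arbitrarily small error, the other columns do not change.
- **The half-grid theorem (Theorem 4.1).** We prove Theorem 4.1 of [1] for the same primes and widths.
- **The random-split theorem (Theorem 4.2).** We prove Theorem 4.2 of [1] with the same width, rates and probability, around a new center built from the training data.

No lemma of [1] is used. Beyond elementary linear algebra and probability, we need only the modulus of a Gauss sum, Hall's theorem and Hoeffding's inequality. Section 2 credits earlier ideas, Section 3 fixes notation, Section 4 states the theorems, and Section 5 discusses their scope. Appendices A–C contain the complete proofs.

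## 2 Related Work

**The original proofs.** The only earlier proofs we know are in [1]. For the half-grid, Appendix E of [1] computes a gradient covariance exactly, expands its inverse square root, bounds character sums over intervals, and finds a fixed point by convex optimization. It then controls the refit of the resulting perturbed features. For the random split, Appendix F uses six concentration events, two calibrations of the head and a comparison with a reference path. None of these steps is needed here.

We do take several ideas from [1]: rectangles built from half-intervals, the roles of core, helper and query units, and the treatment of the quadratic-residue split by translations, square dilations and Gauss sums. The new ingredients are the cascade of dying blocks and a self-bounding inequality that closes the refit estimate in Lemma B.3.

**Programming a training run.** Feng and Tramèr [5] build *data traps*, ReLU units that fire on one input, receive a large gradient and then stay inactive. Our disposable units are of this kind. We use them to shield other units from a normalized step, and we separate their scales so that they fire in order. The general idea of making gradient descent follow a script written into the network appears in [6, 7].

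**Ridge regression and orthogonalized updates.** Lemma B.4 is a leave-one-out argument in the style of Zhang [8], proved here in full. The hidden-layer update studied in [1] is an exact form of the orthogonalized step of Muon [4], without momentum.

## 3 Problem Setup

The setting is that of [1].

### 3.1 Task, model, and loss

Let $p$ be an odd prime and $\Omega=\mathbb F_p^2$. We identify $(a,b)\in\Omega$ with $x=(e_a,e_b)\in\mathbb R^{2p}$ and give it the label $y(x)=a+b$. The training set is $S\subset\Omega$, with $n=|S|$, and the held-out set is $D=\Omega\setminus S$. For $W\in\mathbb R^{M\times2p}$ and $V\in\mathbb R^{p\times M}$, put
$$
f(x)=V\,\mathrm{ReLU}(Wx),\qquad
L=\frac1n\sum_{x\in S}\Big(\log\sum_c e^{f_c(x)}-f_{y(x)}(x)\Big).
$$
The hidden table $H\in\mathbb R^{\Omega\times M}$ has rows $\mathrm{ReLU}(Wx)^\top$, and $H_S,H_D$ are its restrictions. Predictions take the largest logit, with a fixed tie rule. The *margin* at $x$ is the true logit minus the largest other logit. Flatness is measured by $v([0,J])=\max_{t\le J}L_t/\min_{t\le J}L_t-1$.

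### 3.2 Normalized updates

Let $F=-\nabla_WL$ and $G=-\nabla_VL$, with $\mathrm{ReLU}'(0)=0$. The matrix $\mathrm{pol}(F)=F\,((F^\top F)^+)^{1/2}$ is obtained from $F$ by replacing each positive singular value by one. Training is
$$
W_{t+1}=qW_t+\eta_W\frac{\mathrm{pol}(F_t)}{\sqrt{\operatorname{rank}F_t}},\qquad
V_{t+1}=V_t+\eta_V\frac{G_t}{\|G_t\|_F},\qquad q=1-\eta_W\lambda_W, \tag{1}
$$
and a zero gradient gives a zero step. We assume only that
$$
\eta_W>0,\qquad \eta_V>0,\qquad 0<q\le1. \tag{2}
$$

### 3.3 The Fourier fraction and the refit

Let $C$ subtract the grid mean from each column. Let $P_{\rm add}$ be the orthogonal projector onto the mean-zero functions of $a+b$. The *Fourier fraction* is
$$
A_H(H)=\|P_{\rm add}H\|_F^2\big/\|CH\|_F^2 .
$$
Let $T$ have rows $T_x=e_{y(x)}-\mathbf 1/p$. The *refit* has logits $H\widehat B$ and error $E_{\rm ref}$, where
$$
\widehat B=\arg\min_B\big\{\|H_SB-T_S\|_F^2+\tau\|B\|_F^2\big\},\qquad
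E_{\rm ref}=\frac{\|H_D\widehat B-T_D\|_F^2}{|D|(p-1)/p}.
$$
The penalty is $\tau=\|H_S\|_F^2/(32n)$ in Theorem 4.1 and $\tau=\kappa\|H_S\|_F^2/(4p(p-1))$ in Theorem 4.2.

The Fourier fraction and the refit logits are unchanged by positive rescaling of $H$, by permuting columns and by adding zero columns. Both are continuous where $CH\ne0$ and $H_S\ne0$. A column that vanishes on $S$ does not affect the refit, since it leaves $\tau$ unchanged and receives coefficient zero.

## 4 Main Theoretical Results

### 4.1 The quadratic-residue split

**Idea of the construction.** A *core* of rectangle indicators solves the task with small logits. *Query* units outvote it on every held-out pair. *Helper* units dominate the hidden table, which keeps $A_H$ small and misleads the refit. The helpers are deleted at update 17 and the queries at update 18. Every other update is spent on units that have no visible effect.

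**Theorem 4.1 (Structured half-grid).**

**Parameters.** Take a prime $p\ge101$, a width $M\ge p(p^2+3)/2$ and any rates satisfying (2). Put $J=33$, $\mathcal I_{\rm early}=\{1,\dots,16\}$ and $\mathcal I_{\rm late}=\{18,\dots,33\}$.

**Split.** Let $S=\{(a,b):b-a\in\mathrm{QR}\}$, where $\mathrm{QR}$ is the set of nonzero squares in $\mathbb F_p$.

Then $\mathbb R^{3pM}$ contains a nonempty open ball from which every trajectory of (1) has the following properties.

(i) **Fit and plateau.** For $0\le t\le J$, all training pairs are correct and $\log p-0.0201<L_t<\log p$. Hence $v([0,J])<0.0045$.

(ii) **Early failure.** For $t\in\mathcal I_{\rm early}$, both the network and the refit misclassify every held-out pair.

(iii) **Recovery and Fourier gain.** For $t\in\mathcal I_{\rm late}$, the network is correct on every held-out pair, and $A_H(H_t)-A_H(H_0)>0.1$.

(iv) **Refit margin.** If $p\ge1764$ and $t\in\mathcal I_{\rm late}$, the refit has margin above $1/2$ whenever $b-a$ is a nonsquare. Its held-out accuracy is thus at least $(p-1)/(p+1)$.

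**Interpretation.** This contains Theorem 4.1 of [1]. That theorem asserts these conclusions for some rates, horizon and ordered windows of size at least 16, with $0.0998$ in (iii) and $11/50$ in (iv).

**Proof outline.** Proposition A.1 gives the logits and tables at all times. Lemma B.2 treats the early table, and Lemmas B.1 and B.3 treat the late one. Appendix C.1 combines them.

### 4.2 A random split

**Idea of the construction.** The same units are used with another schedule. The helpers go at the first update, which frees the refit. One copy of the queries goes at each later update, so $A_H$ rises steadily while the network stays wrong until time $J$. The loss is set by giving a suitable fraction of the training pairs a tiny margin and the rest a large one.

**Theorem 4.2 (Random split).**

**Parameters.** Fix an integer $J\ge2$, a level $L_*>0$, $\kappa\in(0,1/8]$ and $\epsilon\in(0,1)$. Let $p$ be a prime above a threshold $p_0(J,L_*,\kappa,\epsilon)$. Let $M=p^2(p-1)^2$, and fix any rates satisfying (2).

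**Sampling and initialization.** Include each pair in $S$ independently with probability $4/5$. With probability at least $1-2/\sqrt p$, the following holds. Every grid row, grid column and label class meets both $S$ and $D$. Moreover, there is a nonempty open ball in $\mathbb R^{3pM}$, whose center is built from the training data in Appendix C.2, from which every trajectory of (1) has these properties.

(i) **Fit and plateau.** For $0\le t\le J$, all training pairs are correct and $\frac{20}{21}L_*<L_t<\frac{22}{21}L_*$. Hence $v([0,J])<0.1$.

(ii) **Delayed recovery.** The held-out accuracy of the network is zero for $0\le t<J$ and exceeds $1-\epsilon$ at $t=J$.

(iii) **The refit recovers first.** The held-out accuracy of the refit is zero at $t=0$. For $1\le t\le J$ it exceeds $1-\epsilon$, and $E_{\rm ref}(0)-E_{\rm ref}(t)>1/2$.

(iv) **Gain at every update.** For $0\le t<J$, we have $A_H(H_{t+1})-A_H(H_t)>1/(40J)$.

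**Interpretation.** To obtain Theorem 4.2 of [1], take $L_*=\log(1+\frac{16}{25}e^{-a_{\rm conf}})$ and let $\epsilon$ be the least of its three tolerances. The rates prescribed there satisfy (2) for all values of its constants $\alpha,\beta,\theta$. Its bounds in (iii) and (iv) are the smaller numbers $401/1568$ and $1/(24J(3p+1))$. The center of our ball differs from theirs (see Section 5).

**Proof outline.** Lemma B.4 replaces Lemma B.3, and the other ingredients are unchanged. Appendix C.2 combines them.

## 5 Discussion

Both theorems hold along trajectories on which useful features are present from the start and training merely removes obstructions. Their conclusions alone therefore do not certify that training creates useful features.

The short proof has a cost in scale. Our weights grow, and our balls shrink, doubly exponentially in $J$, which neither main statement in [1] restricts. We also do not reprove the appendix refinement [1, Theorem F.1]. That result concerns one particular calibrated center, with an explicit radius and with $A_H=O(1/p)$, from which the task-aligned component really grows. Our core uses no labels, but it is aligned with addition by design. Neither proof addresses random initialization.

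## AI use statement

This paper was written by an AI model. It relies on no numerical experiment and has not been formally verified.

---

# Appendices

## A Claim I: training deletes columns on schedule

### A.1 The construction

The *grid row* $\Omega_a=\{(a,b):b\in\mathbb F_p\}$ contains each label once. Call $S$ *admissible* if $D\ne\emptyset$ and each $\Omega_a$ contains two distinct training pairs $x_a,x_a'$, chosen so that the $x_a$ have distinct second operands. The vectors $x_a$ are then pairwise orthogonal.

For admissible $S$, define two tables with $p$ columns each.

| Table | Column $a$ is the indicator of | Head direction of column $a$ |
|---|---|---|
| query table $Q$ | $D\cap\Omega_a$ | $e_{y(x_a')}$ |
| helper table $U$ | $(D\cap\Omega_a)\cup\{x_a'\}$ | $-e_{y(x_a)}$ |

A *schedule* is a list $\Phi_1,\dots,\Phi_J$ of nonnegative multiples of $Q$ or $U$. We regard a zero entry as $0\cdot Q$. Write $v_{j,a}$ for the head direction of column $a$ of $\Phi_j$.

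Fix a schedule and a *core*, which is any network $(W^\circ,V^\circ)$ of width $m$, with table $H^\circ$ and logits $f^\circ$. Let $M\ge m+3pJ$. For a large number $N$, put
$$
N_{J+1}=N,\qquad N_j=N_{j+1}^6\quad(1\le j\le J),\qquad \Lambda=2J\eta_Wq^{-J}.
$$

A *trap* of block $j$ is a hidden unit with a *switch* $x=(a,b)\in S$ and a *profile* $\varphi\ge0$ supported in $\Omega_a\setminus\{x\}$. Its incoming weights are:

- $0$ on the left operand $a$;
- $N_j^{-3}$ on the right operand $b$;
- $\varphi(a,b')/N$ on each right operand $b'$ with $\varphi(a,b')>0$;
- $-\Lambda$ on all other coordinates.

Its preactivation is $N_j^{-3}$ at the switch and $\varphi/N$ on the support of $\varphi$. At every other pair it is at most $-\Lambda+o(1)$; we call these pairs *shielded*.

Choose $S_0\subseteq S$ to be a basis of $\operatorname{span}S$. For $1\le j\le J$, block $j$ consists of at most $3p$ traps:

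- an *absorber* for each $x\in S_0$, with switch $x$, zero profile and head column $-N_je_{y(x)}$;
- a *carrier* for each $a$, with switch $x_a$, profile $\Phi_j(\cdot,a)$ and head column $N_j^2v_{j,a}$.

Block $J+1$ is the rescaled core $(W^\circ/N,\,NV^\circ)$. The remaining units are padding, with all incoming weights $-\Lambda$ and zero heads. Let $\mathcal B_N\subset\mathbb R^{3pM}$ be the open ball of radius $N_1^{-4}$ around this center.

### A.2 The trajectory

**Proposition A.1 (Scheduled deletion).** As $N\to\infty$, the following hold uniformly over trajectories of (1) started in $\mathcal B_N$ and over $0\le t\le J$. Up to zero columns,
$$
Nq^{-t}H_t\longrightarrow[\,H^\circ\mid\Phi_{t+1}\mid\cdots\mid\Phi_J\,]. \tag{3}
$$
For $x\in\Omega_a$,
$$
f_t(x)=q^tf^\circ(x)+q^t\sum_{j=t+1}^J\frac{N_j^2}{N}\,\Phi_j(x,a)\,v_{j,a}+o(1). \tag{4}
$$

*Proof.* Implied constants may depend on everything except $N$ and the starting point. The symbol $\Theta(s)$ denotes a positive quantity of exact order $s$.

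Since the steps have bounded length, every head column stays within $O(1)$ of its value at the center. Apart from decay, a step changes a preactivation by at most $\sqrt2\,\eta_W$. By the choice of $\Lambda$, traps stay negative at their shielded pairs up to time $J$, and padding units stay negative everywhere.

We prove the following statement by induction on $t$.

> $(*_t)$ Blocks $1,\dots,t$ are *dead*, that is, negative on all of $\Omega$. For $t<j\le J+1$, each incoming row of block $j$ equals $q^t$ times its value at the center, plus $O(N_j^{-4})$.

The statement $(*_0)$ holds by the choice of radius.

**Step 1: $(*_t)$ implies (3) and (4).** A trap of block $j>t$ has activation $\Theta(N_j^{-3})$ at its switch and $q^t\varphi/N+O(N_j^{-4})$ on the support of its profile. It is inactive elsewhere. The core has table $q^tH^\circ/N+O(N^{-4})$. This gives (3).

Now multiply by the heads. Those of block $j$ are $O(N_j^2)$, so the switch activations and the error terms contribute $o(1)$. All activations are $o(1)$, so the $O(1)$ changes in the heads also contribute $o(1)$. This gives (4).

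**Step 2: the gradient.** Assume $(*_t)$ with $t<J$, and put $s=N_{t+1}$. Let $P_x$ be the softmax of $f_t(x)$. The row of $F=F_t$ for a unit with incoming row $w_i$ and head column $v_i$ is
$$
F_i=\frac1n\sum_{x\in S:\ w_i\cdot x>0}\big\langle v_i,\ e_{y(x)}-P_x\big\rangle\,x .
$$

By (4), the training logits are bounded, with one exception. While a nonzero helper table survives, the logit of the wrong class $y(x_a)$ at $x_a'$ tends to $-\infty$. That probability tends to zero, and all other training probabilities are bounded below. In particular, $1-P_x(y(x))$ is bounded below, because $p\ge3$.

Consider block $t+1$. At its switch, an absorber has inner product $-s(1-P_x(y(x)))+O(1)=-\Theta(s)$. At $x_a$, a carrier has inner product
$$
-s^2P_{x_a}(y(x_a'))+O(1)\ \text{ (query)},\qquad -s^2\big(1-P_{x_a}(y(x_a))\big)+O(1)\ \text{ (helper)},
$$
which is $-\Theta(s^2)$ in both cases. Only a helper carrier is active at a second training pair, namely $x_a'$. Its inner product there is $s^2P_{x_a'}(y(x_a))+O(1)=o(s^2)$. Hence
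$$
F_i=\begin{cases}
-\Theta(s^2)\,x_a+o(s^2)&\text{for carrier $a$ of block $t+1$},\\
-\Theta(s)\,x&\text{for the absorber of block $t+1$ with switch $x$},\\
O(N_j^2)&\text{for units of a block $j>t+1$, where } N_j^6\le s,\\
0&\text{for dead and padding units.}
\end{cases}\tag{5}
$$

Let $Z=\mathrm{pol}(F)$. Since $1\le\operatorname{rank}F\le2p$, the update is $w_i\mapsto qw_i+\Theta(1)Z_i$.

**Step 3: the other blocks barely move.** All rows of $F$ lie in $\operatorname{span}S$, and the absorber rows are $-\Theta(s)$ times a fixed basis of this space. So every positive singular value of $F$ is at least a constant times $s$, and $\|Z_i\|=O(\|F_i\|/s)$. This is zero for dead units, which therefore stay dead. For a block $j>t+1$ it is $O(N_j^{-4})$, as required.

**Step 4: block $t+1$ dies.** The singular value decomposition gives $ZF^\top=(FF^\top)^{1/2}\succeq FF^\top/\|F\|_{\rm op}$. For an absorber with switch $x$, (5) yields
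$$
Z_i\cdot F_i\ge\|F_i\|^2/\|F\|_{\rm op}=\Theta(1),\qquad\text{so}\qquad Z_i\cdot x\le-\Theta(1/s).
$$
Its activation at $x$ was $O(s^{-3})$, so it dies.

For the carriers, use (5) and the orthogonality of the $x_a$. The matrix $s^{-4}FF^\top$ is bounded and lies within $o(1)$ of its own diagonal. The square root is uniformly continuous on bounded sets of positive semidefinite matrices, so a carrier has $Z_i\cdot F_i=\|F_i\|+o(s^2)$. Since $\|Z_i\|\le1$, this forces
$$
Z_i=F_i/\|F_i\|+o(1)=-x_a/\sqrt2+o(1).
$$
Every $x\in\Omega_a$ has $x_a\cdot x\ge1$. The step thus lowers the carrier's preactivations on $\Omega_a$, which were at most $o(1)$, by a positive constant. All other pairs are shielded, so the carrier dies. This proves $(*_{t+1})$. $\square$

## B Claim II: the limiting tables

### B.1 Core, helpers and queries

Let $d=(p-1)/2$, $I=\{0,\dots,d-1\}$ and $\omega=e^{2\pi\mathrm i/p}$. A unit with incoming row $2(\mathbf 1_A,\mathbf 1_B)-\frac32\mathbf 1$ computes the indicator of $A\times B$. The *full core* has one such unit for each of the $p^2d$ rectangles
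$$
(\ell I+u)\times(\ell I+v),\qquad 1\le\ell\le d,\quad u,v\in\mathbb F_p .
$$
The *small core* keeps only the $p^2$ units with $\ell=1$. Put $K=H^\circ H^{\circ\top}$. In this appendix, inputs are read as points of $\mathbb F_p^2$.

**Lemma B.1 (Rectangles).**

(i) For either core, $K$ is invertible and $A_H(H^\circ)>1/9$.

(ii) For the full core, $K(x,x')=\sum_{\xi\in\mathbb F_p^2}\mu_\xi\,\omega^{\xi\cdot(x-x')}$, where $\mu_\xi>0$ and $\mu_{c\xi}=\mu_\xi$ for $c\ne0$. With $\mu=\mu_{(1,1)}$ and $K_0=K(x,x)$,
$$
\sum_{j\in\mathbb F_p}\mu_{(k-j,\,k+j)}<9\mu\quad(k\ne0),\qquad K_0<12p\mu. \tag{6}
$$

*Proof.* The geometric sum $\hat I(r)=\sum_{i\in I}\omega^{-ri}$ never vanishes, because $p$ is prime and $0<d<p$. For either core, summing over the translations $u,v$ gives the stated form of $K$, with
$$
\mu_{(r,r')}=p^{-2}\sum_\ell|\hat I(\ell r)\,\hat I(\ell r')|^2>0 .
$$
The eigenvalues of $K$ are $p^2\mu_\xi$, so $K$ is invertible.

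The labels occur in $I\times I$ with multiplicities $1,2,\dots,d,\dots,2,1$, whose squares sum to $(2d^3+d)/3$. Every other rectangle has the same multiplicities in another order. Using $p=2d+1$,
$$
A_H(H^\circ)=\frac{(2d^3+d)/(3p)-d^4/p^2}{d^2-d^4/p^2}=\frac{d^2+d+1}{9d^2+3d}>\frac19 .
$$

For the full core, the summand defining $\mu_{(r,r')}$ is even in $\ell$, and $\pm\ell$ runs over $\mathbb F_p^\times$. Hence $\mu_{c\xi}=\mu_\xi$. The bound on $A_H$ now reads $\sum_{\xi\ne0}\mu_\xi<9(p-1)\mu$. The $p-1$ lines in (6) are disjoint, miss the origin and have equal mass, which gives the first bound. Finally, $K_0=\sum_\xi\mu_\xi=d^3$ and $\mu_{(0,0)}=d^5/p^2<K_0/4$, which gives the second. $\square$

**Lemma B.2 (Helpers and queries).** Let $S$ be admissible and $p\ge101$. Then $A_H(Q)<0.01$. For any fixed table $H$ and all large $\Gamma$, the table $[H\mid\Gamma U]$ has $A_H<0.01$ and $E_{\rm ref}>1$, and its refit has negative margin at every held-out pair.

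*Proof.* The indicator of $r$ points of one grid row has energy $r/p-r^2/p^2$ under $P_{\rm add}$ and $r-r^2/p^2$ under $C$. So $A_H(Q)$ and $A_H(U)$ are at most $1/p<0.01$.

Since $\Gamma^{-1}[H\mid\Gamma U]\to[0\mid U]$, it remains to examine the refit of $U$. The columns of $U_S$ are the indicators of the points $x_a'$, so the refit outputs $T_{x_a'}/(1+\tau)$ at $x\in D\cap\Omega_a$. This vector has negative margin. Its inner product with $T_x$ is also negative, so its squared distance from $T_x$ exceeds $\|T_x\|^2=(p-1)/p$. $\square$

### B.2 The refit of the core

**Lemma B.3 (Quadratic-residue split).** Take the split and penalty of Theorem 4.1, with $p\ge1764$. The refit of the full core has margin above $1/2$ at every pair with $a\ne b$.

*Proof.* Here $\tau=K_0/32<p\mu$. Ridge regression is linear in the target, so we may fit the characters $\phi_k(a,b)=\omega^{k(a+b)}$, $k\ne0$, separately. Let $r_k$ be $\phi_k$ minus its fit, as a function on $\Omega$. The normal equations give
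$$
(\operatorname{diag}\mathbf 1_S+\tau K^{-1})\,r_k=\tau K^{-1}\phi_k. \tag{7}
$$
The translation by $(1,1)$ and the dilations by squares preserve both $S$ and $K$. Since (7) has a unique solution, there are functions $u_k$ on $\mathbb F_p$ with
$$
r_k(a,b)=\phi_k(a,b)\,u_k(b-a),\qquad u_{\sigma k}(z)=u_k(\sigma z)\quad(\sigma\in\mathrm{QR}). \tag{8}
$$

Fix $k$ and expand $u_k(z)=\sum_jc_j\omega^{jz}$. Then $c_j$ is the coefficient of $r_k$ at frequency $(k-j,k+j)$. Put $X=\sum_{z\in\mathrm{QR}}|u_k(z)|^2$ and $Y=\sum_j|c_j|$. The inner product of (7) with $r_k$ is
$$
pX+\tau\sum_j\frac{|c_j|^2}{\mu_{(k-j,k+j)}}=\frac{\tau\,\overline{c_0}}{\mu}.
$$
By Cauchy–Schwarz and (6), the sum is at least $Y^2/(9\mu)$. Multiplying by $9\mu/\tau$ and using $\tau<p\mu$ gives
$$
X+Y^2\le9|c_0|. \tag{9}
$$

Let $\chi$ be the quadratic character. Every Gauss sum $\sum_z\chi(z)\omega^{jz}$ has modulus at most $\sqrt p$ [9, Chapter 6], so $\big|\sum_z\chi(z)|u_k(z)|^2\big|\le\sqrt p\,Y^2$. Also $|u_k(0)|\le Y$. Let $\delta$ be the root mean square of $u_k$, so that $|c_0|\le\delta$. By (9),
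$$
p\delta^2=2X+|u_k(0)|^2-\sum_z\chi(z)|u_k(z)|^2\le(1+\sqrt p)(X+Y^2)\le9(1+\sqrt p)\,\delta .
$$
Therefore $\delta\le9(1+\sqrt p)/p\le387/1764<1/4$.

Finally, $T_{x,c}=p^{-1}\sum_{k\ne0}\omega^{-kc}\phi_k(x)$. Fix a nonsquare $\nu$. By Parseval and (8), the squared error of the refit at a pair with difference $z\ne0$ is
$$
\frac1p\sum_{k\ne0}|u_k(z)|^2=\frac1p\sum_{k\in\{1,\nu\}}\ \sum_{\sigma\in\mathrm{QR}}|u_k(\sigma z)|^2<\frac2{16}.
$$
The target has margin one, so the refit has margin above $1-\sqrt2\cdot\sqrt{1/8}=1/2$. $\square$

**Lemma B.4 (Random split).** Let $S$ be a uniformly random set of $n$ pairs, where $p^2/2\le n<p^2$, and use the penalty of Theorem 4.2. The refit of the full core satisfies $\mathbb E\,E_{\rm ref}\le c_\kappa/p$, where $c_\kappa=36(1+8/\kappa)^2$.

*Proof.* The penalty $\tau=\kappa nK_0/(4p(p-1))$ is not random and lies in $[\kappa K_0/8,\,K_0]$. For any set $R\subseteq\Omega$, let $B_R$ be the ridge solution on $R$ with this same $\tau$. Let $r_R(x)=T_x-B_R^\top h_x$, where $h_x$ is the feature vector of $x$.

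Since $KT=p^2\mu T$, the coefficient matrix $H^{\circ\top}K^{-1}T$ reproduces $T$ exactly and has squared norm $\|T\|_F^2/(p^2\mu)<1/\mu$. Comparing ridge objectives and using (6),
$$
\sum_{x\in R}\|r_R(x)\|^2\le\tau/\mu<12p. \tag{10}
$$

Now let $x\notin S$, $R=S\cup\{x\}$ and $\Sigma=H_S^{\circ\top}H^\circ_S+\tau\,\mathrm{Id}$. Subtracting the two normal equations gives $\Sigma(B_R-B_S)=h_x\,r_R(x)^\top$. Hence
$$
r_S(x)=(1+h_x^\top\Sigma^{-1}h_x)\,r_R(x),\qquad 0\le h_x^\top\Sigma^{-1}h_x\le K_0/\tau\le8/\kappa .
$$
If $x$ is uniform in $D$, then conditionally on $R$ it is uniform in $R$. So (10) gives $\mathbb E\|r_S(x)\|^2\le(1+8/\kappa)^2\,12p/(n+1)$. Dividing by $(p-1)/p\ge2/3$ proves the lemma. $\square$

## C Assembly

By Lemma B.1(i), the core can realize any logits $f^\circ$; we take the head $V^\circ$ of least norm that does so. In both proofs, $f^\circ(x)=g_xe_{y(x)}$ on $S$, with $g_x>0$. We fix $\Gamma$ by Lemma B.2 and then let $N\to\infty$. Proposition A.1 has three consequences.

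**(a) Training pairs.** By (4), the traps lower at most one wrong logit at $x\in S$ and otherwise contribute $o(1)$. The margin is therefore $q^tg_x+o(1)>0$, and the CE at $x$ is
$$
\log\big(1+\zeta e^{-q^tg_x}\big)+o(1)\qquad\text{for some }\zeta\in[p-2,\,p-1]. \tag{11}
$$

**(b) Held-out pairs.** Suppose that one of $\Phi_{t+1},\dots,\Phi_J$ is a positive multiple of $Q$. Since $N_j^2/N\to\infty$, the network predicts the wrong class $y(x_a')$ throughout $D\cap\Omega_a$. If instead all these tables vanish, then $f_t=q^tf^\circ+o(1)$.

**(c) Features.** By (3) and Section 3.3, the Fourier fraction and the refit logits at time $t$ converge to those of $[H^\circ\mid\Phi_{t+1}\mid\cdots\mid\Phi_J]$.

Each proof below checks finitely many inequalities that are strict in the limit. They therefore hold on all of $\mathcal B_N$ once $N$ is large.

### C.1 Proof of Theorem 4.1

The split is admissible, with $x_a=(a,a+1)$ and $x_a'=(a,a+4)$. Use the small core if $p<1764$ and the full core otherwise. In both cases $m+99p\le p(p^2+3)/2$, so the width suffices. Take
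$$
f^\circ(x)=0.01\,e_{y(x)}\quad(x\in\Omega),\qquad\Phi_{17}=\Gamma U,\qquad\Phi_{18}=Q,\qquad\Phi_j=0\ \text{ otherwise}.
$$

The main term of (11) is at least $\log(p-1)-0.01\ge\log p-0.02$. It is at most $\log(1+(p-1)e^{-0.01q^J})<\log p$. With (a) and $0.0201/(\log101-0.0201)<0.0045$, this proves (i).

For $0\le t\le16$, the limiting table is $[H^\circ\mid\Gamma U\mid Q]$. So (b), (c) and Lemma B.2 prove (ii), and they also give $A_H(H_0)<0.01$.

For $t\ge18$, the limiting logits are $q^tf^\circ$ and the limiting table is $H^\circ$. Every held-out pair is correct, and the Fourier gain exceeds $1/9-0.01>0.1$. This proves (iii).

Lemma B.3 gives (iv), because $pd$ of the $p(d+1)$ held-out pairs have a nonsquare difference. $\square$

### C.2 Proof of Theorem 4.2

Throughout, $p\ge101$ is large in terms of $J,L_*,\kappa$ and $\epsilon$ only.

**The split.** Each grid row, grid column and label class contains $X\sim\mathrm{Bin}(p,4/5)$ training pairs. Hoeffding's inequality [10] gives $\Pr(|X-4p/5|\ge p/5)\le2e^{-2p/25}$. So all $3p$ counts lie strictly between $p/2$ and $p$, except with probability at most $6pe^{-2p/25}\le1/\sqrt p$. In that case $p^2/2<n<p^2$.

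Conditionally on any $n$ in this range, $S$ is uniform. Lemma B.4 and Markov's inequality then show that the refit of the full core has
$$
E_{\rm ref}\le c_\kappa/\sqrt p<\epsilon/2, \tag{12}
$$
except with probability at most $1/\sqrt p$. We work on the event that the count bounds and (12) both hold. It has probability at least $1-2/\sqrt p$.

A pair with nonpositive margin has squared error at least $1/2$. By (12), the refit of the core has positive margin on more than a fraction $1-\epsilon$ of $D$.

To check admissibility, view $S$ as a bipartite graph between left and right operands. Hall's theorem [11] gives a perfect matching if every set $R$ of left vertices has at least $|R|$ neighbors. All degrees exceed $p/2$. So a nonempty $R$ with $|R|\le p/2$ has more than $|R|$ neighbors, and a larger $R$ is adjacent to every right vertex. The matching supplies the $x_a$, and any other training pair in $\Omega_a$ serves as $x_a'$.

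**The center.** Use the full core; the width suffices because $p^2d+3pJ\le p^2(p-1)^2$.

- On $D$, let $f^\circ$ be the logits of the core's own refit.
- On $S$, take $g_x=1/p$ for the first $\lfloor nL_*/\log p\rfloor$ pairs and $g_x=2q^{-J}\log p$ for the others.
- Take $\Phi_1=\Gamma U$ and $\Phi_2=\dots=\Phi_J=\gamma Q$, where $\gamma>0$ is defined by $\gamma^2\|CQ\|_F^2=\|CH^\circ\|_F^2/J$.

Make all discrete choices lexicographically. There are finitely many splits, so the same $\Gamma$ and $N$ work for all splits in the event. The center is thus determined by the parameters and the training data, and it reads no held-out label.

**Conclusions (i)–(iii).** The main term of (11) is $\log p+O(1/p)$ on the first group of training pairs and $O(1/p)$ on the second, with absolute constants. Hence $L_t=L_*+O(1/p)+o(1)$, which together with (a) proves (i).

A query table survives at every time $t<J$, and none survives at time $J$. So (b) and the choice of $f^\circ$ on $D$ prove (ii).

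At $t=0$, Lemma B.2 gives refit accuracy zero and $E_{\rm ref}(0)>1$. For $t\ge1$, the surviving tables $\gamma Q$ vanish on $S$, so the limiting refit is that of the core. Now (12) proves (iii).

**Conclusion (iv).** For $t\ge1$, the core holds the share $J/(2J-t)$ of the centered energy of the limiting table. Therefore
$$
A_H(H_t)\longrightarrow A_H(Q)+\frac{J}{2J-t}\big(A_H(H^\circ)-A_H(Q)\big).
$$
The share grows by more than $1/(4J)$ at each step, and $A_H(H^\circ)-A_H(Q)>1/9-0.01>1/10$. This proves (iv) for $1\le t<J$. For the first update, $A_H(H_1)>1/18$ and $A_H(H_0)<0.01$, so the gain exceeds $1/40$. $\square$
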